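# Cumulative Mutations in Bandit-Based Genetic Programming: the Cost of a Black-Box Crossover

Claude

*Autonomous unpublished manuscript*

**Abstract:**

A race may validate two mutations of a game-playing program although the program containing both is weaker than the baseline. Bandit-based genetic programming therefore keeps only one. Is there another way of combining them, which is certain to collect both gains? We ask this for programs such as Monte-Carlo Tree Search, which can be run but whose move probabilities are unknown.

For small mutations the answer is yes. We build a crossover whose gain is exactly the sum of the two gains, in every game and against every opponent. With $H$ turns and $K$ legal moves, it calls its parents $O(H^2K)$ times per game on average. For arbitrary mutations, a simpler crossover with the same order of cost comes within any fixed distance of the best possible additivity.

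This cost is optimal once $H$ is large compared with $\log K$. Multiplying the gain by $\Lambda\ge2$ takes $\Theta(\Lambda^2H^2K)$ calls. With $o(H^2K)$ calls, no crossover guarantees more than $1+o(1)$ times the gain of a single mutation.

**Keywords:** Genetic programming, Reinforcement learning, Crossover, Bernoulli factories.

## 1 Introduction

Bandit-based genetic programming (BGP), due to Hoock & Teytaud (2010), races random mutations of a program against a baseline until one of them is statistically validated. Its authors stress that mutations are not cumulative: baseline+A and baseline+B can both be good while baseline+A+B is bad. In this paper, we ask whether mutations can be *made* cumulative by changing what "+" means.

In their application, mutations are patterns which bias the tree search of the Go program MoGo. The probability that such a program chooses a given move is not available. One can only run it on a position and see what it plays. Two issues arise:

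- can a program which merely runs the baseline and the two mutants earn the sum of the two gains?
- how many runs does it need?

Our results are as follows.

- For arbitrary mutations, a quantity called the defect limits additivity. Running the parents suffices for approaching this limit (Theorem 3.1).
- For small mutations, additivity is exact with $O(H^2K)$ calls per game (Theorem 4.3).
- With substantially fewer calls, keeping one mutation is asymptotically the best that can be guaranteed (Theorem 4.4).

Earlier ways of combining programs give other guarantees. Geometric semantic crossover (Moraglio *et al.*, 2012) takes convex combinations and is no worse than the worse parent. Policy switching (Chang *et al.*, 2004) and generalized policy improvement (Barreto *et al.*, 2017) are no worse than the better parent, but need value functions or a simulator. Adding weights (Ilharco *et al.*, 2023) or logits (Shi *et al.*, 2024; Hamidieh *et al.*, 2026) needs access to the inside of the parents, and is a form of baseline+A+B.

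The closest mathematical work is on Bernoulli factories, which turn a coin of unknown bias $p$ into a coin of bias $f(p)$ (Keane & O'Brien, 1994; Nacu & Peres, 2005; Huber, 2016). They correspond to a single binary move. The main difference here is that $H$ irrevocable moves, interleaved with those of an unknown opponent, must have the right joint law. Price *et al.* (2026) use the same kind of access to sequential models for estimating a distance. We know of no earlier upper or lower bound for our problem.

Section 2 introduces signed mixtures of programs, and section 3 a crossover for arbitrary mutations. Section 4 contains the exact crossover and the lower bound. Section 5 is a worked example.

## 2 Signed mixtures of programs

A game has $H$ turns; shorter games are completed by passes. At each turn the environment (rules, chance and opponent) reveals an observation from a finite set, and the program chooses among at most $K$ moves. A complete play $z$ has a reward $R(z)\in[0,1]$.

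A program $x$ plays $a$ after the history $h$ with probability $x(a|h)$. Let $w_x(h)$ be the product of the probabilities of its own moves along $h$, as in the sequence form (von Stengel, 1996). The probability $P_x(h)$ of reaching $h$ is $w_x(h)$ times a factor which does not depend on $x$.

The *parents* are the baseline $x_0$ and two mutants $x_1,x_2$. We write $w_i$ and $P_i$ for $w_{x_i}$ and $P_{x_i}$. The efficiency $e(x)$ is the expected reward, and the *gain* is $g(x)=e(x)-e(x_0)$.

Given real weights $\lambda_1,\lambda_2$, we want a child with gain $\lambda_1g(x_1)+\lambda_2g(x_2)$. Its *error* is the absolute difference between its gain and this target. The weights $(1,1)$ give the *sum* of the mutations, and $(-1,0)$ reverses a harmful mutation. Define

$$c=(1-\lambda_1-\lambda_2,\lambda_1,\lambda_2),\qquad W=\sum_{i=0}^2c_iw_i,\qquad P^*=\sum_{i=0}^2c_iP_i .$$

The signed measure $P^*$ has mass 1 and has exactly the desired gain. The *defect* is its negative mass, $D=\sum_zP^*(z)^-$.

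If move probabilities are known, one can use the *clipped program*, which plays $a$ with probability proportional to $W(ha)^+$. This way of sampling a signed measure appears in Bremner *et al.* (2017). We need it in the following form.

**Lemma 2.1 (Defect)**
*In any environment, the clipped program has error at most $D$ for all rewards. Every program has error at least $D$ for some reward.*

**Proof:** Let $x$ be the clipped program. Since $\sum_aW(ha)^+\ge\sum_aW(ha)=W(h)$, induction gives $w_x\le W^+$. Hence $(P_x-P^*)^+\le(P^*)^-$. As $P_x-P^*$ has mass 0, the error is at most $D$. For the second claim, the reward $\mathbf 1\{P^*\ge0\}$ has integral $1+D$ under $P^*$, and at most 1 under any program. □

## 3 Crossover algorithms

From now on the parents are black boxes. A *call* to $x_i$ at a history $h$, reached or not, returns an independent draw from $x_i(\cdot|h)$. A *crossover* is a randomized algorithm which plays using such calls, without access to $R$. The resulting player is the *child*. The *cost* is the expected number of calls per game.

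Our first crossover attaches random counts to each move, so that the ratios between the parents become observable. This is an instance of the pseudo-marginal idea (Andrieu & Roberts, 2009).

```
Padded crossover (integer parameter r).
(C0, C1, C2) = c.
for each turn do
    repeat                                              // one trial
        Call a uniformly chosen parent; let a be its move.
        Call uniformly chosen parents until a has come r more times.
        Let Ni be the number of these r occurrences due to parent i.
        Accept with probability (C0 N0 + C1 N1 + C2 N2)^+ / (r max|Ci|).
    until acceptance
    Play a; multiply each Ci by Ni.
end for
```

**Theorem 3.1 (Arbitrary mutations)**
*For all parents and all games, the padded crossover has cost at most $3\|c\|_1H(1+rK)$ and error at most*
$$D+\|c\|_1\sqrt{3H/(2r)}.$$

**Remark:** For the sum, an error of $D+\eta$ therefore costs $O(H^2K/\eta^2)$.

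**Proof:** At a given history, let $q=(x_0+x_1+x_2)/3$ and $p_i(a)=x_i(a)/(3q(a))$. A trial draws $a$ from $q$, then $N$ from the multinomial law $M_a$ with parameters $r$ and $p(a)$.

- Consider the padded game, whose moves are pairs $(a,N)$ and whose environment and reward ignore $N$. Define
$$\tilde x_i(a,N)=q(a)M_a(N)\,3N_i/r.$$
Summing over $N$ gives $x_i(a)$, so $\tilde x_i$ is a program with the same efficiency as $x_i$.
- Up to a common positive factor, $C_i$ equals $c_i\tilde w_i$. So the child is the clipped program of the padded parents, and its error is at most their defect $\tilde D$.
- The programs $\bar x_i(a,N)=x_i(a)M_a(N)$ have defect $D$. The Kullback–Leibler divergence of $\tilde x_i$ from $\bar x_i$ at one turn is at most their $\chi^2$ divergence, which is
$$\sum_{a:\,x_i(a)>0}x_i(a)\frac{1-p_i(a)}{r\,p_i(a)}\le\frac3r.$$
By the chain rule and Pinsker's inequality, the laws of their plays are within $\sqrt{3H/(2r)}$ in total variation. Hence $\tilde D\le D+\|c\|_1\sqrt{3H/(2r)}$.
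- A trial costs $1+\sum_aq(a)\,r/q(a)\le1+rK$ calls on average. Since $EN_i=r/3$, the expected number of trials at a padded history is at most $3\sum_i|c_i|\tilde w_i/\tilde W$. The child reaches that history with weight at most $\tilde W$. Summing over histories gives at most $3\|c\|_1$ trials per turn. □

## 4 Theoretical analysis for small mutations

We say that the parents are *$\sigma$-close* if $|w_i(h)-w_0(h)|\le\sigma w_0(h)$ for $i=1,2$ and for all histories $h$, including complete plays.

### 4.1 An exactly additive crossover

Fix $\Lambda\ge\max(1,|\lambda_1|+|\lambda_2|)$, and set
$$\sigma=\frac1{20\Lambda},\qquad m=\lceil4\Lambda\rceil,\qquad\kappa=3^{1/m}-1\le\frac2m\le\frac1{2\Lambda}.$$
In this subsection the parents are $\sigma$-close. At a history with $w_0(h)>0$, the three parents then have the same possible moves. The ratio $\rho_i(a)=x_i(a|h)/x_0(a|h)$ has mean 1 under $x_0$, and $|\log\rho_i(a)|\le2\operatorname{artanh}\sigma$.

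We use the following result of Huber (2016): for known $C>1$ and $\delta\in(0,1)$, if $Cp\le1-\delta$, a coin of bias $Cp$ can be simulated exactly with at most $9.5\,C/\delta$ tosses of a $p$-coin on average. A *sign* is a random variable with values $\pm1$.

**Lemma 4.1 (Bounded estimate of a ratio)**
*A sign with mean $(\rho_i(a)-1)/\kappa$ can be generated with $O(\Lambda^2/x_0(a|h))$ calls on average.*

**Proof:** Write $\rho=\rho_i(a)$.

- Call $x_0$ or $x_i$, chosen each time by a fair coin, until $a$ is returned. The last call is to $x_i$ with probability $\rho/(1+\rho)$. This toss costs at most $2/x_0(a|h)$ calls on average.
- Run the random walk of such tosses until it hits $\pm m$, which takes at most $m^2$ tosses on average. The final sign has mean $\theta=\tanh(\frac m2\log\rho)$, and $|\theta|\le m\sigma\le1/4$.
- Let $p=(1+\theta)/2\in[3/8,5/8]$. Then $(1+2\theta)/2=\frac32\big(1-\frac43(1-p)\big)$. Two uses of Huber's result with $\delta=1/6$ give a sign of mean $2\theta$, from $O(1)$ signs of mean $\theta$ on average.
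- We have $\rho=\exp(\frac2m\operatorname{artanh}\theta)=1+\sum_{k\ge1}a_k\theta^k$, where $a_k\ge0$ and $\sum_ka_k2^{-k}=\kappa$. Draw $k$ with probability $a_k2^{-k}/\kappa$, and multiply $k$ independent signs of mean $2\theta$. The product has mean $(\rho-1)/\kappa$, and $Ek=4\cdot3^{1/m}/(3m\kappa)\le2$.

By Wald's identity the expected costs multiply. □

The child will average such signs to estimate the ratios. With a fixed number of signs, the estimates sometimes drift so far that it would need negative probabilities. We therefore draw a precision level before the game, and each level repairs the bias left by the previous ones. Comparing sample sizes by subsampling comes from Nacu & Peres (2005) and Łatuszyński *et al.* (2011); for random levels, see also Rhee & Glynn (2015). The new requirement is that each repair must itself be playable, one move at a time.

Let $A$ be a large universal integer. For $j\ge1$ define
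$$\pi_j=3\cdot4^{-j},\qquad\alpha_j=\pi_1+\dots+\pi_j,\qquad r_j=2^jAH,\qquad\sigma_j=(3+1/j)\,\sigma/2.$$
We use the following objects.

- A *record* of level $j$ is a sequence $\Delta(1),\Delta(2),\dots$ in $\mathbb R^2$, of length at most $H$. Each coordinate $\Delta_i(s)$ is $\kappa$ times an average of $r_j$ signs.
- For a record, $L_i(t)=\prod_{s\le t}(1+\Delta_i(s))$ and $Y(t)=1+\sum_{i=1}^2\lambda_i(L_i(t)-1)$. We write $\lambda L$ for the vector $(\lambda_1L_1,\lambda_2L_2)$.
- A record of level $j$ is *regular up to $t$* if $|L_i(s)-1|\le\sigma_j$ for $i=1,2$ and all $s\le t$.
- *Halving* a record means keeping a uniformly random half of the signs, independently for each $(i,s)$. If $f$ is a function of records of level $j-1$, then $\mathcal Ef$ is its expectation after halving a record of level $j$.

The operator $\mathcal E$ does not depend on the parents, and it preserves $L_i(t)$ and $Y(t)$. Starting from $U_0=0$, define
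$$U_j(t)=\begin{cases}\alpha_j\,\lambda L(t-1)&\text{if the record is regular up to }t-1,\\ \mathcal EU_{j-1}(t)&\text{otherwise,}\end{cases}$$
$$V_j(t)=U_j(t)-\mathcal EU_{j-1}(t),\qquad F_j(t)=\pi_j+\sum_{s\le t}V_j(s)\cdot\Delta(s).$$
The vectors $U_j(t)$ and $V_j(t)$ depend only on $\Delta(1),\dots,\Delta(t-1)$.

```
Exact crossover.
Draw the level j with probability π_j.
for t = 1, ..., H do
    repeat                                              // one trial
        Call the baseline; let a be its move.
        For i = 1, 2: generate r_j fresh signs for a by Lemma 4.1,
                      and let Δ_i(t) be κ times their average.
        Accept with probability F_j(t) / (2 π_j).
    until acceptance
    Play a; keep the accepted Δ(t) in the record.
end for
```

The next lemma shows that the acceptance probability is well defined.

**Lemma 4.2 (Each level is playable)**
*If $A$ is large enough, then $\pi_j/5\le F_j(t)\le2\pi_j$ for all $j$, all $t\le H$ and all records.*

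**Proof:** Let $G_0=0$ and $G_j(t)=\alpha_j+\sum_{s\le t}U_j(s)\cdot\Delta(s)$. Halving is unbiased and independent across turns, so
$$G_j=\mathcal EG_{j-1}+F_j.\tag{1}$$
By telescoping, $G_j(t)=\alpha_jY(t)$ for a record which is regular up to $t$.

We argue by induction on $j$. Fix a record of level $j$ which is regular up to $t$. Then $L_i(t)$ and $Y(t)$ lie in $[0.9,1.1]$. We claim that
$$|F_j(t)-\pi_jY(t)|\le\frac{\pi_j}{10},\qquad\|V_j(t+1)-\pi_j\lambda L(t)\|_1\le\frac{\Lambda\pi_j}{10}.\tag{2}$$
For $j=1$ both differences are zero. For $j\ge2$ we proceed as follows.

- The two differences are $\mathcal E[\alpha_{j-1}Y(t)-G_{j-1}(t)]$ and $\mathcal E[\alpha_{j-1}\lambda L(t)-U_{j-1}(t+1)]$. Both brackets vanish when the halved record is regular up to $t$, at level $j-1$.
- Let $Q_i(s)$ be $L_i(s)$ after halving, divided by $L_i(s)$ before halving. It is a product of independent factors $1+\xi$ with $E\xi=0$. By Hoeffding's bound for sampling without replacement (Hoeffding, 1963), and since $1+\Delta_i\ge1/2$, we have $Ee^{u\xi}\le e^{u^2v/2}$ for all real $u$, where
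$$v=4\kappa^2/r_{j-1},\qquad Hv\le2^{1-j}/(A\Lambda^2).$$
- Let $\gamma=(\sigma_{j-1}-\sigma_j)/2\ge1/(80\Lambda j^2)$. The halved record is regular if $|Q_i(s)-1|\le\gamma$ for both $i$ and all $s\le t$. Until this fails, the increments of the martingale $Q_i$ are conditionally sub-Gaussian with variance parameter $4v$. By the maximal Azuma–Hoeffding inequality, the halved record is irregular with probability at most
$$4e^{-\gamma^2/(8Hv)}\le\delta_j:=4\exp\big(-A2^j/(102400\,j^4)\big).$$
- We have $E(Q_i(t)-1)^2\le e^{Hv}-1\le1/\Lambda^2$. So, after halving, $L_i(t)$ and $Y(t)$ have root mean square at most $2.2$.
- Eq. 1 and the induction hypothesis give $0\le G_{j-1}\le2$. By its recursive definition, the $i$-th coordinate of $U_{j-1}$ is at most $1.1|\lambda_i|$ in absolute value.
- By Cauchy–Schwarz, the two differences are at most $4.2\sqrt{\delta_j}$ and $3.3\Lambda\sqrt{\delta_j}$. Since $\inf_j2^j/j^5>0$, one universal $A$ gives $42\sqrt{\delta_j}\le\pi_j$ for all $j\ge2$. This proves Eq. 2.

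By Eq. 2, $F_j(t)\in[0.8\pi_j,1.2\pi_j]$, and the next increment is at most $1.2\Lambda\kappa\pi_j\le0.6\pi_j$ in absolute value. The empty record is regular. Once the record is irregular, $V_j$ vanishes and $F_j$ stays constant. The bounds follow. □

**Theorem 4.3 (Exact additivity)**
*If the parents are $1/(20\Lambda)$-close, then in every game and against every opponent:*

1. *the plays of the exact crossover have law $P^*$, so that $g(\mathrm{child})=\lambda_1g(x_1)+\lambda_2g(x_2)$;*
2. *its cost is $O(\Lambda^2H^2K)$, with a universal constant.*

**Remark:** Suppose that the lower bounds $lb$ of a BGP race hold simultaneously with probability $1-\delta_0$, the baseline scoring $0.5$. On that same event, the sum of any two $1/40$-close mutations $s,s'$ has efficiency at least $lb(s)+lb(s')-0.5$. The child needs no validation games and adds no statistical risk.

**Proof:**

- In a trial, $E[\Delta_i(t)\mid a]=\rho_i(a)-1$, so $E\Delta(t)=0$. The trial is therefore accepted with probability $F_j(t-1)/(2\pi_j)\ge1/10$. The accepted pair $(a,\Delta(t))$ has density $F_j(t)/F_j(t-1)$ with respect to the law of a trial.
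- Multiply over the turns and sum over the levels. The child produces a play $z$ with probability $P_0(z)\sum_jE_zF_j(H)$. Here $E_z$ refers to independent signs, with the means given by Lemma 4.1 along $z$.
- A random half of an i.i.d. sample is an i.i.d. sample. Eq. 1 thus gives $\sum_{j\le J}E_zF_j(H)=E_zG_J(H)$.
- Fix $z$ with $P_0(z)>0$ and let $J\to\infty$. Each $L_i(t)$ converges in probability to the true ratio $w_i/w_0$, which is within $\sigma$ of 1. Since $\sigma_J>3\sigma/2$, the record is regular with probability tending to 1.
- Hence $G_J(H)\to P^*(z)/P_0(z)$ in probability. As $0\le G_J\le2$, the expectations converge too. If $P_0(z)=0$, then $P^*(z)=0$. This proves part 1.
- Averaging Lemma 4.1 over $a$ drawn from $x_0$, a trial costs $O(r_j\Lambda^2K)$. There are at most 10 trials per turn on average, and $\sum_j\pi_jr_j=3AH$. This proves part 2. □

### 4.2 Cheaper crossovers cannot accumulate gains

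The lower bound does not assume that the crossover aims at $P^*$. It applies to any method which promises more than one parent gives.

**Theorem 4.4 (Lower bound)**
*Let $H,K\ge2$ be even, $N\ge0$ and $\Lambda>1$, with*
$$\Lambda(\Lambda-1)>48\nu,\qquad\text{where }\nu=\frac{4N}{H^2K}+\frac{\log(K/2)}H.$$

1. *For each $\sigma\in(0,1)$ there is $\varepsilon>0$ with the following property. For every crossover of cost at most $N$ on $\sigma$-close parents, there are a game and $\sigma$-close parents such that*
$$g(x_1)\ge\varepsilon,\qquad g(x_2)\ge\varepsilon,\qquad g(\mathrm{child})<\Lambda\varepsilon.\tag{3}$$
2. *For each $\eta\in(0,1)$ there is $\varepsilon$, at least a positive universal constant times $\eta$, with the following property. For every crossover of cost at most $N$ on all parents, Eq. 3 holds for some game and some parents whose sum has defect at most $\eta\varepsilon$.*

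**Remark:** If $H\ge48\log K$, exact addition needs $N\ge H^2K/192$, and a factor $\Lambda\ge2$ needs $\Omega(\Lambda^2H^2K)$ calls. This matches Theorem 4.3. Part 2 shows that the dependence of Theorem 3.1 on $H$ and $K$ is also optimal, for gains which do not shrink with $H$ or $K$. In the proof, the two mutations act on disjoint halves of the game.

**Proof:** We hide a score which the mutants raise slightly. The reward will penalize any further increase of its mean, unless its spread is reduced. Reducing the spread requires learning about the score, and this takes many calls.

Fix $\Lambda'\in(1,\Lambda)$ with $\Lambda'(\Lambda'-1)>48\nu$. Let $\tau\in(0,1]$, to be chosen below, and $\beta=\tau/\sqrt H$.

*First, we define a random instance.* The moves are pairs $(b,u)$ with $b\in\{1,\dots,K/2\}$ and $u=\pm1$. A *table* consists of independent variables $y_{t,b}\sim\mathcal N(0,\beta^2)$.

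- The baseline plays uniformly.
- At turns $t\le H/2$, the mutant $x_1$ draws $b$ uniformly and plays $u=\operatorname{sign}(y_{t,b}+Z)$, where $Z$ is a fresh standard Gaussian. At other turns it plays uniformly.
- The mutant $x_2$ does the same with the turns $t>H/2$.

For part 1, call a table *bad* if some $|y_{t,b}|$ exceeds $\sigma/H$. The other tables give ratios within $1\pm\sigma/H$ at each move, hence $\sigma$-close parents. The probability $p_{\rm bad}$ of a bad table is $o(\tau^2)$ as $\tau\to0$. For part 2, no table is bad.

The instance has $M$ independent tables. The first observation is a uniform index selecting one of them. Bad tables are replaced by zero tables, with constant reward $1/2$.

Until the last step, we leave the *selected* table unreplaced. This changes mean gains by at most $p_{\rm bad}$. The other tables are independent of it, and we count them as internal randomness of the child. For the selected table, define
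$$\chi=\sqrt e\,\exp\Big(\frac{\mathrm i}\tau\sum_{t=1}^Hu_ty_{t,b_t}\Big).$$
We put $\chi=0$ if the child never finishes, which has probability zero unless the table is bad. Expectations below include the draw of the tables.

*Second, we compute $E\chi$ for the parents.* A uniform turn contributes $Ee^{\mathrm iuy/\tau}=e^{-1/(2H)}$, so the baseline has $E\chi=1$. For a mutated turn, condition on $y+Z$. Then $uy/\tau$ is distributed as $s|Z'|$ plus an independent centered Gaussian, where $Z'$ is standard and $s=\tau/(H\sqrt{1+\beta^2})$. This turn contributes $e^{-1/(2H)}(1+\mathrm i\varphi)$, with
$$\varphi=\frac{E\sin(s|Z'|)}{E\cos(sZ')}=\sqrt{\frac2\pi}\int_0^se^{v^2/2}\,dv\in\Big[\frac{0.6\,\tau}H,\frac\tau H\Big].$$
Both mutants thus have $E\chi=\zeta:=(1+\mathrm i\varphi)^{H/2}$. Clearly $|\zeta|\ge1$. Moreover $d:=|\zeta-1|$ satisfies
$$\tau/4\le\sin\big(\tfrac H2\arctan\varphi\big)\le d\le(1+\varphi)^{H/2}-1<1.$$

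*Third, we bound $|E\chi|$ for the child.* Let $k_t$ be the number of calls, for turn $t$ of the selected table, to the parent mutated at that turn. Let $n_{t,b}$ be the number of these calls which return the index $b$.

- Condition on the internal randomness of the child, on the answers to its calls, and on the values $y_{t,b}+Z$ behind these answers. The moves of the child are then fixed. The $y_{t,b}$ are independent Gaussians with variances $\beta^2/(1+\beta^2n_{t,b})$. Adaptivity does not affect this, because each call is chosen from earlier information.
- If the child finishes, the conditional mean of $\chi$ therefore has modulus $e^{T/2}\le1+T$, where
$$T=\frac1H\sum_t\frac{\beta^2n_{t,b_t}}{1+\beta^2n_{t,b_t}}\in[0,1].$$
Otherwise we put $T=0$.
- Each call returns a uniform $b$. Given the tables, $\exp(n_{t,b}-4k_t/K)$ is thus a nonnegative supermartingale along the calls. Optional stopping, summation over $b$ and Jensen's inequality give, for a table which is not bad,
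$$E\max_bn_{t,b}\le4Ek_t/K+\log(K/2).$$

Summing over $t$ and using the bound on the cost, $ET\le p_{\rm bad}+\tau^2\nu$. Taking $\tau$ small enough in part 1, we get
$$|E\chi|^2\le1+3ET\le1+\Lambda'(\Lambda'-1)d^2.\tag{4}$$

*Fourth, we choose the reward.* Write $(\chi-1)/(\zeta-1)=X_1+\mathrm iX_2$; its modulus is at most $11/\tau$. The mean of $(X_1,X_2)$ is $(0,0)$ for the baseline and $(1,0)$ for the mutants. Let it be $(\mu_1,\mu_2)$ for the child.

The function $f(\mu)=|1+\mu(\zeta-1)|$ is convex on $\mathbb R$, and
$$f(\mu)^2=1+\mu(|\zeta|^2-1)+\mu(\mu-1)d^2.$$
It follows that $f'(1)=(|\zeta|^2-1+d^2)/(2|\zeta|)\ge d^2/2$. By Eq. 4, $f(\Lambda')\ge|E\chi|\ge f(\mu_1)-d|\mu_2|$. Convexity then yields
$$\mu_1\le\Lambda'+2|\mu_2|/d\le\Lambda'+8|\mu_2|/\tau.\tag{5}$$
Let $\varepsilon'=\tau^2/256$ and
$$R=\frac12+\varepsilon'X_1-\operatorname{sign}(\mu_2)\frac\tau{32}X_2\in[0,1].$$
Each mutant has mean gain $\varepsilon'$. By Eq. 5, the child has mean gain at most $\Lambda'\varepsilon'$.

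*Finally, we fix the tables.* Let $\varepsilon=\varepsilon'(\Lambda+\Lambda')/(2\Lambda)\ge\tau^2/512$. In part 1, take $\tau$ small enough that also $\varepsilon'-p_{\rm bad}>\varepsilon$ and $\Lambda'\varepsilon'+p_{\rm bad}<\Lambda\varepsilon$. The choice of $\tau$ depends neither on the crossover nor on $M$.

The gain of each mutant is an average of $M$ i.i.d. bounded variables. Both gains therefore exceed $\varepsilon$ with probability tending to 1 as $M\to\infty$. Since gains are bounded, the mean gain of the child given this event is below $\Lambda\varepsilon$ for large $M$. Some draw of the tables thus satisfies Eq. 3.

For part 2, it remains to bound the defect. Under the baseline, $\ell_i=w_i/w_0$ is a product of $H/2$ i.i.d. factors $1+\xi$, where $\xi$ is symmetric, $v_2=E\xi^2\le\tau^2/H$ and $v_4=E\xi^4\le3\tau^4/H^2$. Hence
$$E(\ell_i-1)^4=(1+6v_2+v_4)^{H/2}-4(1+3v_2)^{H/2}+6(1+v_2)^{H/2}-3=O(\tau^4),$$
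because the terms linear in $v_2$ cancel. As $(\ell_1+\ell_2-1)^-\le(\ell_1+\ell_2-2)^4$, the mean defect is $O(\tau^4)$. The defect is also an average over the tables, so we may add $D=O(\tau^4)$ to the event above. Taking for $\tau^2$ a small universal multiple of $\eta$ gives $D\le\eta\varepsilon$. □

The same bound holds in self-play. Let each side play its own copy of this game and win with probability $(1+R_{\rm own}-R_{\rm other})/2$. The baseline then scores exactly $0.5$ against itself, and all gains are halved.

## 5 Example

We report no experiments; the values below are exact. Consider two turns with moves $+$ and $-$, and a uniform baseline. Mutation A plays $+$ with probability $0.55$ at the first turn, and mutation B does so at the second. The winning probability is $0.08$ after $++$, $0.02$ after $--$, and $0.95$ otherwise.

| Tested code | $P(++)$ | $P(--)$ | Success rate |
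|---|---|---|---|
| Baseline | 0.25 | 0.25 | 50.00% |
| Baseline + A, or baseline + B | 0.275 | 0.225 | 50.15% |
| Baseline + A + B | 0.3025 | 0.2025 | 49.85% |
| Sum $P^*$ | 0.30 | 0.20 | 50.30% |

Each mutation is above the acceptance threshold $0.501$ of BGP, and inserting both is harmful. The sum plays like A at the first turn. At the second, it plays $+$ with probability $6/11$ after $+$, and $5/9$ after $-$. This slight dependence on its own earlier move cancels the interaction. The defect is zero, so the padded crossover approaches 50.30% as $r$ grows.

## 6 Conclusions

Small validated mutations can be made exactly cumulative by a crossover which only runs its parents. In long games, the price is of order $HK$ runs per move. Below this price, the rule of BGP which keeps a single mutation has asymptotically the best worst-case guarantee.

The results have limits. Closeness is a strong assumption, and we do not claim that the patterns of MoGo satisfy it; Theorem 3.1 does not need it, but is useful only when the defect is smaller than the gains. The lower bound concerns worst-case games and says nothing specific about Go. We have counted calls only: the padded crossover does little else, whereas a direct evaluation of the $V_j$ takes time exponential in $H$.

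**Further work:** The main open questions are an exact crossover running in polynomial time, and the optimal cost for many mutations or several generations.
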